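\documentclass[aps,pra,amsmath,preprint]{revtex4}
\usepackage{amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand*{\nm}[1]{\lVert#1\rVert}
\newcommand*{\ip}[2]{\langle#1,#2\rangle}
\newcommand*{\ket}[1]{\lvert#1\rangle}
\newcommand*{\bra}[1]{\langle#1\rvert}
\newcommand*{\Ex}{\mathbb{E}}
\newcommand*{\cM}{\mathcal{M}}
\newcommand*{\cA}{\mathcal{A}}

\begin{document}
\title{Nearly tight worst-case bounds on nonlinear Hamiltonian estimation with and without feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how long an unknown $d$-level Hamiltonian must act before it can be estimated within error $\delta$, if it belongs to a known bounded set of doubling dimension $m$. The set need not be linear or smooth. The evolution is noiseless and runs only forward, while ancillae, fast control and computation are free. For $C\log d\le m\le d^2$ we determine the worst-case time, up to a power of $\log d$, for the sequential and the parallel scheme and for every Schatten norm with $2\le p\le\infty$. In the operator norm it is $(m+d)/\delta$ with feedback and $d\sqrt m/\delta$ without it. In the Hilbert-Schmidt norm it is $\sqrt{md(m+d)}/\delta$ and $dm^{3/4}/\delta$, respectively. The two schemes can therefore differ by a polynomial factor. With feedback and in the operator norm, the result holds model by model once $m\ge d$: the best coefficient of $1/\delta$ valid for all $\delta$ is the doubling dimension, up to logarithms. The main tool locates an unknown subspace from a few noisy vectors by differentiating the projection onto a convex set.
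\end{abstract}
\maketitle

\section{Introduction}

Quantum estimation theory~\cite{Helstrom} shows that a single frequency can be measured within error $\delta$ in a time of order $1/\delta$. This Heisenberg limit is reached either by one system that evolves for a long time or by many entangled systems that evolve together~\cite{GLM}. When a whole Hamiltonian is unknown, two further sizes enter: the dimension $d$ of the Hilbert space and the number $m$ of parameters.

Kura and Ueda~\cite{KU} asked how the total evolution time $T$ depends on $m$ and $d$ at a finite error $\delta$. For linear models obeying a sphericity condition, with the error measured in the Hilbert-Schmidt (HS) norm, they obtained
\begin{equation}
 \Omega(\sqrt{md}/\delta)\le T\le O(md/\delta). \label{KUbounds}
\end{equation}
They reached the upper bound with a sequential procedure that uses feedback and also with a parallel one that does not. From this they argued that the two schemes are equivalent, in contrast to an earlier analysis by Fisher information~\cite{Yuan}.

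Later work has treated completely unknown dynamics~\cite{HKOT,HLY,He} and special families such as local or Pauli-sparse Hamiltonians~\cite{HTFS,Hu}. Prior knowledge can, however, take many other forms, most of them nonlinear. A Hamiltonian may have low rank, describe hopping on an unknown graph, or belong to a finite list. The general method for such a family is to discretize it and to select a hypothesis with maximally entangled probes~\cite{Zhao}. Its cost is again the product $md/\delta$, up to logarithms.

In this article we allow any bounded set of Hamiltonians as a model, and let $m$ be its doubling dimension. We keep the two schemes of Ref.~\cite{KU}: the evolution is noiseless and cannot be reversed, and only its total duration is charged. For $C\log d\le m\le d^2$, with $C$ an absolute constant, we find that the worst-case time for error $\delta$ in the Schatten $p$-norm, $2\le p\le\infty$, is
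\begin{equation}
 T=\tilde\Theta\Bigl(\frac{md}{\nu^{1-1/p}\,\delta}\Bigr),\qquad
 \nu=\begin{cases}\min(m,d)&\text{(sequential)},\\ \sqrt m&\text{(parallel)}.\end{cases}
 \label{main}
\end{equation}
The tilde hides a fixed power of $\log d$. The two end points are as follows.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline\hline
 & sequential & parallel\\ \hline
operator norm & $(m+d)/\delta$ & $d\sqrt m/\delta$\\
HS norm & $\sqrt{md(m+d)}/\delta$ & $dm^{3/4}/\delta$\\
\hline\hline
\end{tabular}
\end{center}
Thus, in the operator norm, feedback turns the product of $m$ and $d$ into their sum. No amount of entanglement does the same: at $m=d$ the parallel scheme can be slower by $\sqrt d$, up to logarithms. We also prove that \emph{every} model needs time $\Omega(m/(\delta\log d))$ in the operator norm for some $\delta$. For $m\ge d$ the sequential upper bound is therefore nearly optimal for each individual model.

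The role of feedback can be understood as follows. If two candidates differ only on a small subspace, a maximally entangled probe spends most of its time elsewhere. One would like to find that subspace first and then aim at it. A power iteration produces one vector of the subspace in a time of about $d/\delta$. This does not suffice, because the subspace may have many dimensions and many candidates may fit the few vectors that we can afford. Our key step, Lemma~\ref{lem:locate}, does not choose among these candidates. It builds one convex set from all of them and projects the noisy vectors onto it. The derivative of the projection reveals a moderately larger subspace that contains almost all of the unknown one. This lets us halve the dimension of the problem in time $\tilde O((m+d)/\delta)$. A parallel procedure can use the same lemma in its measurements, but it cannot aim its probes.

Section~\ref{sec:pre} defines the problem. Section~\ref{sec:lower} proves the lower bounds and Sec.~\ref{sec:upper} constructs the procedures. Section~\ref{sec:compare} relates the results to earlier work.

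\section{Preliminaries}\label{sec:pre}

We write $\nm{\cdot}_p$ for the Schatten norms and $\nm{\cdot}$ for the operator norm. Matrices carry the real inner product $\ip XY=\mathrm{Re}\Tr X^\dagger Y$. The letters $c$ and $C$ denote positive absolute constants, and $d\ge2$.

\subsection{Hamiltonian Model}

A \emph{model} is a known set $\cM$ of traceless Hermitian $d\times d$ matrices with $\nm H\le E$, for some finite search radius $E$. Its \emph{doubling dimension}, or simply its dimension, is defined as follows. Consider subsets of $\cM$ that, for some $\rho>0$, lie in an operator-norm ball of radius $2\rho$ and have all pairwise distances greater than $\rho$. The dimension is $\log_2$ of the largest size of such a subset.

If the dimension is at most $m$, any part of $\cM$ contained in a ball can be covered by $2^m$ balls of half the radius, centered in that part. Comparison of volumes shows that the dimension counts parameters. A model that contains a ball of a $q$-dimensional linear space has dimension at least $q$. A model contained in a union of $N$ such spaces has dimension at most $\log_2N+4q$. Every model has dimension at most $3d^2$.

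\subsection{Estimation Procedure}

A \emph{sequential} procedure has one driven system and an arbitrary ancilla. It prepares
\begin{equation}
 \ket{\psi_H}=e^{-it_nH}V_n\dotsm e^{-it_1H}V_1\ket{\psi_{\rm ini}},\qquad t_j\ge0,\quad T=\sum_jt_j,
\end{equation}
and measures this state. The unitaries $V_j$ act on the whole system and do not depend on $H$. Repetitions, intermediate measurements and classical feedback are included by enlarging the ancilla.

A \emph{parallel} procedure has any finite number of driven systems, called channels. It applies $\bigotimes_je^{-it_jH}$ once to an arbitrary joint state of the channels and an ancilla, and then measures. Again $t_j\ge0$ and $T=\sum_jt_j$. The final measurement may be adaptive. By swapping the channels in turn into one driven system, a parallel procedure becomes a sequential one with the same $T$~\cite{KU}.

\subsection{Success Criterion}

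Fix $2\le p\le\infty$. A procedure \emph{estimates $\cM$ within $\delta$} if, for each $H\in\cM$, its output satisfies $\nm{\hat H-H}_p\le\delta$ with probability at least $0.95$. The case $p=2$ is the criterion of Ref.~\cite{KU}. The case $p=\infty$ controls the predicted dynamics on every input state.

\section{Lower Bounds on Hamiltonian Estimation}\label{sec:lower}

\begin{thm}\label{th:each}
Let $p=\infty$. For every model of dimension $m\ge1$ there is a $\delta>0$ at which every procedure needs $T\ge cm/(\delta\log d)$.
\end{thm}

\begin{thm}\label{th:lower}
Let $C\log d\le m\le d^2$, $2\le p\le\infty$ and $\delta>0$. For either scheme, with $\nu$ as in \eqref{main}, some model of dimension at most $m$ needs
\[
 T\ge\frac{c}{\sqrt{\log d}}\,\frac{md}{\nu^{1-1/p}\,\delta}.
\]
\end{thm}

We use two lemmas. The first is the dimension count of Ref.~\cite{FGGS}.

\begin{lem}\label{lem:count}
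Suppose that one measurement identifies each of $N$ unit vectors with probability at least $0.95$. Suppose also that each vector is within $0.15$ of a value of a fixed vector-valued polynomial of degree $K$ in $q$ real variables. Then $N\le\frac32\binom{q+K}{K}$.
\end{lem}
\begin{proof}
Let $\Pi$ project onto the span of the coefficients of the polynomial, and let $\Lambda_x$ be the measurement operator for the vector $\psi_x$. Then
$\Tr\Pi\Lambda_x\ge\nm{\Lambda_x^{1/2}\Pi\psi_x}^2\ge(\sqrt{0.95}-0.15)^2>2/3$.
Sum over $x$ and use $\rank\Pi\le\binom{q+K}K$.
\end{proof}

The polynomial comes from the Dyson series. If $\nm{H-H_0}\le a$, the term of order $j$ in $H-H_0$ has norm at most $(aT)^j/j!$. Truncation at
\begin{equation}
 K=\lfloor60aT\rfloor \label{degree}
\end{equation}
thus changes $\ket{\psi_H}$ by at most $\sum_{j\ge1}(e/60)^j<0.05$.

\begin{proof}[Proof of Theorem~\ref{th:each}]
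Take $2^m$ points and a radius $\rho$ as in the definition of the dimension, and put $\delta=\rho/2$. A successful procedure identifies these points. Lemma~\ref{lem:count} and \eqref{degree}, with $a=4\delta$ and $q=d^2$, give $2^m\le\frac32(d^2+1)^{240\delta T}$.
\end{proof}

The second lemma is a sum rule. It expresses the fact that the speedup of analog search~\cite{FG} is lost when the marked energy is unknown and time cannot be reversed. This obstruction is known; see Refs.~\cite{TW,Allen,ELZ}.

\begin{lem}\label{lem:sum}
Fix a sequential procedure, a Hermitian $H_0$ and a unit vector $\ket w$. Let $\psi(x)$ be the final state under $H_0+x\ket w\bra w$. Let $t_w$ be the time integral of the expectation of $\ket w\bra w$ during the run with $x=0$. Then
\[
 \int_{-\infty}^\infty\nm{\psi(x)-\psi(0)}^2\,\frac{dx}{x^2}=2\pi t_w.
\]
\end{lem}
\begin{proof}
The function $f(x)=\langle\psi(0)|\psi(x)\rangle$ is entire, and $f(x)=1-it_wx+O(x^2)$. For $\mathrm{Im}\,x\le0$ each evolution step is a contraction, so $|f|\le1$. Integrate $(1-f)/x^2$ along the real line, passing below the origin, and close the contour in the lower half plane. The principal value is $\pi t_w$. Now take twice the real part.
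\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $n=\lfloor\sqrt{m/2}\rfloor\ge2$, $q=n^2-1$ and $g=\lfloor d/n\rfloor$. There is a set $\mathcal N$ of $2^q$ traceless Hermitian $n\times n$ matrices of norm at most one, whose Schatten $p$-distances exceed $c_1n^{1/p}$. Indeed, a uniformly random traceless Hermitian matrix of unit HS norm has operator norm $O(n^{-1/2})$ with probability at least $1/2$. For a suitable constant $c_1$, the matrices of norm at most one therefore fill half of the HS ball of radius $4c_1\sqrt n$. A maximal subset of them with HS distances above $c_1\sqrt n$ has at least $4^q/2\ge2^q$ elements. Finally, $\nm X_p\ge n^{1/p-1/2}\nm X_2$.

By Lemma~\ref{lem:count}, identifying an element of $\mathcal N$ requires a degree $K\ge cq$.

\emph{Sequential scheme, $m\ge d$.} Take the model $\{a\,(\Theta\otimes I_g)\oplus0:\Theta\in\mathcal N\}$ with $a=2\delta/(c_1(ng)^{1/p})$. Its distances exceed $2\delta$, so a successful procedure identifies $\Theta$. By \eqref{degree}, $T\ge cq/a\ge cmd^{1/p}/\delta$.

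\emph{Parallel scheme.} Choose $g$ orthogonal projectors $\Pi_b$ of rank $n$. The model consists of the matrices $a\Theta$, $\Theta\in\mathcal N$, placed in any one of these blocks, with $a=2\delta/(c_1n^{1/p})$. It has at most $d2^q\le2^m$ elements.

Let $N_b=\sum_jt_j\Pi_b^{(j)}$, where $j$ labels the channels. Since $\sum_bN_b\le T$, some $N_b$ has expectation at most $T/g$ in the initial state. Projecting that state onto $N_b\le100T/g$ changes it by at most $0.1$. For $H$ in block $b$, the generator $\sum_jt_jH^{(j)}$ commutes with $N_b$ and lies between $-aN_b$ and $aN_b$. We may therefore use \eqref{degree} with $100T/g$ in place of $T$. This gives $T\ge cgq/a\ge cdm^{1/2+1/(2p)}/\delta$.

\emph{Sequential scheme, $m\le d$.} We use Assouad's method~\cite{Yu}. Put $k=\lfloor m/(5\log_2d)\rfloor$ and $a=9\delta k^{-1/p}$. Choose $k$ disjoint blocks of $b=\lfloor d/k\rfloor$ basis vectors. The model consists of
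\[
 H=\sum_{j=1}^kx_j\bigl(\ket{w_j}\bra{w_j}-I/d\bigr),\qquad0\le x_j\le2a,
\]
with $w_j$ in block $j$. Its dimension is at most $k\log_2d+4k\le m$. Draw the blocks independently. The vector $w_j$ is uniform, and $x_j$ is zero with probability $1/2$ and otherwise uniform on $[a,2a]$.

Guess that $x_j\neq0$ if some diagonal entry of $\hat H$ in block $j$ exceeds $a/4$. The identity terms add up to at most $a/4$, so a wrong guess implies an error of at least $a/4$ in a diagonal entry. If $k/4$ or more guesses are wrong, then $\nm{\hat H-H}_p\ge(a/4)(k/4)^{1/p}>\delta$. The expected fraction of wrong guesses is therefore at most $0.3$.

The identity terms only give a global phase, and we drop them. Let $\Delta_j$ be the distance between the final state with $x_j=0$ and that with $x_j$ uniform on $[a,2a]$, the other blocks being the same. Guess $j$ is wrong with probability at least $(1-\Ex\Delta_j)/2$. Hence $k^{-1}\sum_j\Ex\Delta_j^2\ge0.16$.

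Let $T_j(H)$ be the time integral of the probability of being in block $j$, so that $\sum_jT_j(H)\le T$. Lemma~\ref{lem:sum} gives
\[
 \Ex\Delta_j^2\le\frac{8\pi a}{b}\,\Ex[T_j\mid x_j=0]\le\frac{16\pi a}b\,\Ex T_j.
\]
Summing over $j$, we obtain $T\ge ckb/a\ge cdk^{1/p}/\delta$.
\end{proof}

\section{Efficient Procedures for Arbitrary Models}\label{sec:upper}

\begin{thm}\label{th:upper}
Let $m\ge1$, $2\le p\le\infty$ and $\delta>0$. In either scheme, with $\nu$ as in \eqref{main}, every model of dimension at most $m$ can be estimated within $\delta$ in time
\[
 T\le C(\log d)^{50}\,\frac{md}{\nu^{1-1/p}\,\delta},
\]
whatever the search radius.
\end{thm}

We have not optimized the power of the logarithm. Put $\ell=\lceil\log_2d\rceil+1$ and $L=C_0\ell$, where $C_0$ is a sufficiently large absolute integer. In the lemmas and propositions below, $c$ and $C$ do not depend on $C_0$. We thus use inequalities such as $C\ell\le L$ without comment.

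We first treat the following \emph{finite problem}. An unknown matrix $A$ belongs to a known set $\cA$ of at most $e^\mu$ Hermitian $d\times d$ matrices of norm at most one, where $L\le\mu\le3Ld^2$. The task is to find $\hat A$ with $\nm{\hat A-A}\le1/100$, with probability at least $0.99$. Section~\ref{ss:scales} reduces Theorem~\ref{th:upper} to this problem.

\subsection{Gaussian probes}

A \emph{Gaussian matrix} has independent standard complex normal entries, with $\Ex|G_{ij}|^2=1$. A \emph{probe} $(S,B,\kappa,V)$ consists of a projector $S$ of rank $n$, a Hermitian matrix $B$, a gain $\kappa>0$, and a matrix $V$ with $k$ columns in the range of $S$. Its answer is
\begin{equation}
 Y=\kappa D(V+G')+G,\qquad D=S(A-B)S. \label{probe}
\end{equation}
Here $G$ and $G'$ are fresh independent $n\times k$ Gaussian matrices on the range of $S$. The \emph{cost} of the probe is $\kappa(\nm V_2^2+nk)$.

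Forward evolution realizes such a probe. As in Jordan's gradient algorithm~\cite{Jordan}, we write a function into a phase and measure the conjugate variable.

\begin{lem}\label{lem:probe}
Let $A=(H-H^*)/\rho$, where $H$ is traceless, $\nm H\le E$, and $H^*$ and $\rho$ are known. For $\eta>0$, a probe of cost at most $w$ can be simulated within total variation distance $3\eta$ by a parallel procedure of time $T=w/(2\eta^2\rho)$. The matrices $B$ and $H^*$ are needed only after the evolution.
\end{lem}
\begin{proof}
Give an ancilla the position variable $X\in\mathbb C^{n\times k}$ and the wave function $\pi^{-nk/2}e^{-\nm{X-V}_2^2/2}$. Put $b=w/(\kappa\eta^2)$. By Markov's inequality the region $\nm X_2^2>b$ has weight at most $\eta^2$. Define a density matrix by
\[
 \sigma_X=XX^\dagger/b+(1-\nm X_2^2/b)\,I/d
\]
if $\nm X_2^2\le b$, and by $\sigma_X=I/d$ otherwise.

Controlled on $X$, prepare each of $R$ channels in a purification of $\sigma_X$. Evolve each for time $T/R$ and undo the preparation. The channels return to their initial state with amplitude
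\[
 \bigl(\Tr\sigma_Xe^{-iTH/R}\bigr)^R=e^{-iT\Tr\sigma_XH}+O(T^2E^2/R),
\]
uniformly in $X$. For $\nm X_2^2\le b$ we have $T\Tr\sigma_XH=\kappa\ip X{HX}/(2\rho)$. Multiply by the known phase $\exp[i\kappa\ip X{(B+H^*/\rho)X}/2]$. For large $R$, the result is within $3\eta$ in norm of the initial state multiplied by $\exp[-i\kappa\ip X{DX}/2]$.

The initial Wigner function is the law of an independent position $V+G'$ and momentum $-G$. The quadratic phase subtracts its gradient $\kappa DX$ from the momentum. Measuring the momentum and changing its sign gives \eqref{probe}.
\end{proof}

We say that an algorithm has \emph{budget} $w$ if it makes at most $L^3$ probes, each of expected cost at most $w$. Costs incurred after a step of the algorithm has failed are not counted in this expectation.

\subsection{Fitting and locating}

A least-squares fit controls the HS error. The standard proof is given in Appendix~\ref{app:fit}.

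\begin{lem}\label{lem:fit}
One probe $(S,0,1,Z)$, with $Z$ an $n\times k$ Gaussian matrix, yields $B\in\cA$ such that $\nm{S(A-B)S}_2^2\le81\mu/k$, with probability at least $1-3e^{-\mu}$.
\end{lem}

The next lemma is our main tool. The number $k$ of observed vectors may be far smaller than the rank of the matrix $F$ whose range is to be located.

\begin{lem}\label{lem:locate}
Let $\mathcal P$ be a set of at most $e^\mu$ projectors of rank at most $r$ on $\mathbb C^n$, where $n\le d$ and $kr\ge\mu$. One can assign a projector $Q$ to each $n\times k$ matrix $Y$, using only $\mathcal P$ and $r$, so that the following holds.

Suppose that $Y=FZ+W+G$, where $Z,W,G$ are independent and $Z,G$ are Gaussian. Suppose that $F$ is fixed, that $\Pi F=F$ for some $\Pi\in\mathcal P$, and that $\Ex\nm{FZ+W}_2^2\le kt$ with $t\ge1$. Then, with probability at least $1-2L^{-2}$,
\begin{equation}
 \rank Q\le L^2t,\qquad\nm{(I-Q)F}_2^2\le20L^2\sqrt{rt}. \label{located}
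\end{equation}
\end{lem}
\begin{proof}
Let $h$ be the nearest-point map onto the closed convex set
\[
 \mathcal K=\{X:\nm{\Pi X}_2\le10\sqrt{kr}\text{ for all }\Pi\in\mathcal P\}.
\]
This map is $1$-Lipschitz and is the gradient of a convex function. Its derivative $h'$ thus exists almost everywhere and is a real symmetric operator with $0\le h'\le1$. Define $J=J(Y)$ by
\[
 u^\dagger Ju=\frac1{2k}\sum_{j=1}^k\sum_{\omega\in\{1,i\}}\ip{\omega ue_j^T}{h'(Y)[\omega ue_j^T]}.
\]
The right-hand side is a real quadratic form invariant under $u\mapsto iu$. So $J$ is a Hermitian matrix with $0\le J\le I$. Let $Q$ be its spectral projector for $[0,1/2]$. Then
\begin{equation}
 Q\le2(I-J),\qquad I-Q\le2J. \label{QJ}
\end{equation}

Since $Y$ has a density, we can integrate by parts in $Z$ and, separately, in $G$. This gives
\begin{align}
 k\,\Ex\Tr F^\dagger JF&=\Ex\ip{FZ}{h(Y)}, \label{steinZ}\\
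 k\,\Ex\Tr(I-J)&=\Ex\ip G{Y-h(Y)}. \label{steinG}
\end{align}
In \eqref{steinZ}, $\ip{FZ}h=\ip{FZ}{\Pi h}\le10\sqrt{kr}\,\nm{FZ}_2$. Independence gives $\Ex\nm{FZ}_2^2\le kt$. Hence $\Ex\Tr F^\dagger JF\le10\sqrt{rt}$.

For \eqref{steinG}, write $\Psi=FZ+W$ and $f=Y-h(Y)$. If $2G\in\mathcal K$, the nearest-point property gives $\ip{2G-h}f\le0$. Substituting $h=\Psi+G-f$, we find
\[
 \ip Gf\le\ip{\Psi-f}f\le\nm\Psi_2^2/4.
\]
In any case $\nm f_2\le\nm Y_2$, because $0\in\mathcal K$, and so $\ip Gf\le\nm\Psi_2^2/4+2\nm G_2^2$.

By the concentration bound \eqref{G1} with $u=3\sqrt{kr}$ and a union bound, the event $2G\notin\mathcal K$ has probability at most $2e^{-8\mu}$. Since $\Ex\nm G_2^4\le2(nk)^2$, the extra term contributes at most $4nke^{-4\mu}\le k/4$. Thus $\Ex\Tr(I-J)\le t/2$.

By \eqref{QJ}, $\Ex\rank Q\le t$ and $\Ex\nm{(I-Q)F}_2^2\le20\sqrt{rt}$. Markov's inequality completes the proof.
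\end{proof}

Identity \eqref{steinG} is Stein's formula~\cite{Stein} for the degrees of freedom of an estimator, which is familiar for projections onto convex sets~\cite{MW}. It bounds the size of $Q$. The companion identity \eqref{steinZ} shows that $Q$ points in the right directions.

\subsection{The sequential scheme}

Combining Lemma~\ref{lem:locate} with a noisy power iteration~\cite{HP}, we can settle half of the Hilbert space in the operator norm. The proof is in Appendix~\ref{app:half}.

\begin{lem}\label{lem:half}
Let $S$ be a projector of rank $n\ge1$. With at most $2\ell^2$ probes, each of expected cost at most $L^{33}(d+\mu)$, one finds $B\in\cA$ and a projector $P\le S$ such that
\[
 \rank(S-P)\le n/2,\qquad\nm{S(A-B)P}\le2/L,
\]
with probability at least $1-3\ell/L^2$.
\end{lem}

\begin{prop}\label{pr:seq}
The finite problem can be solved with budget $L^{33}(d+\mu)$.
\end{prop}
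\begin{proof}
Start with $S=I$, apply Lemma~\ref{lem:half}, and continue with $S'=S-P$. After at most $\ell$ applications the projector is zero. With $D=S(A-B)S$ we have
\[
 SAS-S'AS'=(SBS-S'BS')+DP+PDS'.
\]
The term in parentheses is known, and each of the other two has norm at most $2/L$. The left-hand sides add up to $A$. The sum of the known terms is therefore within $4\ell/L\le1/100$ of $A$. The failure probability is at most $3\ell^2/L^2\le0.01$.
\end{proof}

\subsection{The parallel scheme}

Call a probe \emph{preset} if $S=I$ and if $\kappa$ and $V$ are chosen, possibly at random, without reference to $\cA$ or to any answer. The matrix $B$ may depend on earlier answers. By Lemma~\ref{lem:probe}, the evolutions for all preset probes can take place at once. The measurements are then made one after another, as in Ref.~\cite{KU}.

Power iteration is no longer available. We instead use probes with fewer and fewer columns and larger and larger gain. Each step halves the squared HS error on the remaining rows, as proved in Appendix~\ref{app:stage}.

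\begin{lem}\label{lem:stage}
Fix $\phi$ with $L^{-4}<\phi\le L\sqrt\mu$. Suppose that we know a projector $P$ and $B\in\cA$ with $\nm{P(A-B)}_2^2\le\phi$. Three preset probes, each of expected cost at most $L^9d\sqrt\mu$, yield $B'\in\cA$ and projectors $\Xi\le Q\le P$ such that
\[
 \nm{(P-Q)(A-B')}_2^2\le\phi/2,\quad\nm{(Q-\Xi)(A-B')}\le C/L^2,\quad\rank\Xi\le2L^5\phi,
\]
with probability at least $1-4L^{-2}$.
\end{lem}

\begin{prop}\label{pr:par}
The finite problem can be solved by preset probes with budget $L^9d\sqrt\mu$.
\end{prop}
\begin{proof}
Lemma~\ref{lem:fit} with $k=\lceil\sqrt\mu\rceil$ gives the hypothesis of Lemma~\ref{lem:stage} for $P=I$ and $\phi=L\sqrt\mu$. Apply that lemma and replace $(P,B,\phi)$ by $(P-Q,B',\phi/2)$, until $\phi\le L^{-4}$. This takes at most $L$ steps.

Let $\Xi_0$ be the sum of the projectors $\Xi$. Its rank is at most $a=\lceil4L^6\sqrt\mu\rceil$. The projectors $Q-\Xi$ and the last $P$ add up to $I-\Xi_0$. So we know $(I-\Xi_0)A$ within $C/L$. As $A$ is Hermitian, only $\Xi_0A\Xi_0$ remains.

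Make one more probe $(I,0,1,Z)$, with $Z$ Gaussian and $k=L^2a$. Then
\[
 \Xi_0Y=(\Xi_0A\Xi_0)(\Xi_0Z)+N.
\]
The noise $N$ is independent of $\Xi_0Z$ and has independent, identically distributed normal columns of covariance at most $3\Xi_0$. By \eqref{G3}, $\Xi_0Z$ has a right inverse on the range of $\Xi_0$, of norm at most $2/\sqrt k$. Its range lies in an $a$-dimensional subspace of $\mathbb C^k$ that is independent of $N$. By \eqref{G2}, $N$ has norm at most $C\sqrt a$ on this subspace. Multiplying by the right inverse gives $\Xi_0A\Xi_0$ within $C/L$. The total error and the total failure probability are both at most $C/L\le1/100$.
\end{proof}

\subsection{From the finite problem to a general model}\label{ss:scales}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We may assume $m\le3d^2$. Put $\mu=mL$. Suppose that we know $H^*\in\cM$ with $\nm{H-H^*}\le\rho$. Applying the covering property $L$ times gives a $2^{-L}\rho$-net of the part of $\cM$ within $\rho$ of $H^*$. The net lies in that part and has at most $2^{mL}$ points $H'$. Let $\cA$ consist of the matrices $(H'-H^*)/\rho$.

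Run Proposition~\ref{pr:seq} or~\ref{pr:par}, and let $w$ be its budget. Abort if a probe costs more than $L^4w$, and simulate the probes by Lemma~\ref{lem:probe} with $\eta=L^{-4}$. These changes add at most $4/L$ to the failure probability. The time is fixed in advance and is at most
\[
 L^{15}w/\rho\le2L^{49}md/(\nu\rho).
\]
Replacing $H$ by its nearest net point changes the final state by at most this time multiplied by $2^{-L}\rho$, which is below $10^{-3}$. We thus obtain an estimate within $\rho/50$ of $H$, with probability at least $0.9$.

Repeat this $O(j)$ times and select an estimate that is within $\rho/25$ of more than half of the estimates. With probability at least $1-2^{-j}/100$ it is within $3\rho/50$ of $H$. Move it to a point of $\cM$ at distance at most $3\rho/50$. The new $H^*$ satisfies $\nm{H-H^*}\le\rho/2$.

We now halve the radius repeatedly, following Ref.~\cite{KU}. Put $\epsilon=\delta/(10\sqrt L\,\nu^{1/p})$. Start from any point of $\cM$ and use $\rho=2^j\epsilon$ for $j=j_0,\dotsc,1$, where $2^{j_0}\epsilon\ge2E$. We reach $\nm{H-H^*}\le\epsilon$ with probability at least $0.99$. Since $\sum_jj2^{-j}$ converges, the time is $O(L^{49}md/(\nu\epsilon))$ for every $E$.

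Finally, form the net for $\rho=\epsilon$ and apply Lemma~\ref{lem:fit} in the same way, with $S=I$ and $k=\lceil m/\nu\rceil$. The time is within the same bound. With probability at least $0.99$, the resulting net point $\hat H$ satisfies
\[
 \nm{\hat H-H}\le2\epsilon,\qquad\nm{\hat H-H}_2\le10\epsilon\sqrt{L\nu}.
\]
The inequality $\nm X_p\le\nm X_2^{2/p}\nm X^{1-2/p}$ gives $\nm{\hat H-H}_p\le\delta$.

With Proposition~\ref{pr:par}, all probes are preset and all radii are fixed in advance. The whole procedure is then parallel.
\end{proof}

\section{Comparison with previous results}\label{sec:compare}

\subsection{Linear models}

For $p=2$, Theorem~\ref{th:upper} lowers the upper bound in \eqref{KUbounds}, up to logarithms, by $\sqrt{\min(m,d)}$ with feedback and by $m^{1/4}$ without it. It needs neither linearity nor sphericity. A particular linear model can be much easier than the worst case. The model that separates the two schemes in Theorem~\ref{th:lower} is nonlinear, so it does not contradict the statements of Ref.~\cite{KU}. It shows that their equivalence does not extend to general models.

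\subsection{Hamiltonian tomography}

For $m$ of order $d^2$, both schemes need $\tilde\Theta(d^{2+1/p}/\delta)$. At $p=\infty$ this matches the query complexity $\Theta(d^2/\epsilon)$ of unitary tomography in diamond distance~\cite{HKOT}, which parallel queries also attain~\cite{HLY}. At $p=2$ it agrees with the high-precision result of Ref.~\cite{He} after a change of normalization. This end point is not new. Equation~\eqref{main} shows that the agreement of the schemes there is special: the ratio of their worst-case times is $[\min(m,d)/\sqrt m\,]^{1-1/p}$, up to logarithms.

\subsection{Structured families}

Zhao et al.~\cite{Zhao} learn a circuit of $G$ gates in diamond distance with $\tilde O(Gd/\epsilon)$ queries, by selecting from a net. This is the product bound mentioned in the introduction. Our additive bound concerns continuous evolution with fast control and makes no claim about discrete gates.

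Let $T(\delta)$ be the optimal sequential time of a given model in the operator norm. Theorems~\ref{th:each} and~\ref{th:upper} give
\begin{equation}
 \Omega(m/\log d)\le\sup_{\delta>0}\delta\,T(\delta)\le\tilde O(m+d)
\end{equation}
for every model of dimension $m\ge1$. When $m\ge d$, the dimension alone fixes this coefficient up to logarithms.

For example, take all traceless Hamiltonians with $\nm H\le E$ and at most $s$ nonzero entries per row, at unknown positions. They lie in at most $d^{sd}$ linear spaces of dimension at most $sd$. They also include a ball of block-diagonal matrices of dimension $\Omega(sd)$. The coefficient is thus $\tilde\Theta(sd)$.

\subsection{Learning from matrix-vector products}

Amsel et al.~\cite{Amsel} approximate a matrix from a family of size $e^m$ in the HS norm with about $\sqrt m$ exact matrix-vector products. Their hard family is a full $\sqrt m\times\sqrt m$ block, which also underlies our parallel lower bound. Our probes differ in that they are noisy and are charged for the size of their input. It then pays to restrict them to a small subspace, and Lemma~\ref{lem:locate} supplies that subspace.

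\section{Conclusion}

We have determined, up to logarithms, how the worst-case time for Hamiltonian estimation depends on $m$ and $d$. The result \eqref{main} holds for $C\log d\le m\le d^2$ and $2\le p\le\infty$, under noiseless forward evolution with unrestricted control. In the operator norm, feedback makes the costs of the model and of the Hilbert space add. Only classical information passes from one probe to the next, yet a parallel procedure with unlimited entanglement can be polynomially slower.

The procedures are efficient only in evolution time. They search an exponentially large net, use ancillae with continuous variables, and need a number of control pulses or channels that grows with $E/\delta$. It remains open to find the true logarithmic factors, to treat $p<2$, and to determine the time when only a few rounds of feedback are allowed.

\appendix

\section{Gaussian estimates and the proof of Lemma~\ref{lem:fit}}\label{app:fit}

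We use three standard facts~\cite{Vershynin}. Let $X$ be fixed and let $Z$ be an $a\times k$ Gaussian matrix. Gaussian concentration gives
\begin{equation}
 \bigl|\nm{XZ}_2-\sqrt k\,\nm X_2\bigr|\le(u+1)\nm X \label{G1}
\end{equation}
except with probability $2e^{-u^2}$. Chevet's inequality and concentration give
\begin{equation}
 \nm{XZ}\le C\bigl(\nm X_2+\sqrt k\,\nm X\bigr) \label{G2}
\end{equation}
except with probability $e^{-k}$. If $a\le ck$, then $Z$ has a right inverse $Z^+$ with
\begin{equation}
 \nm{Z^+}\le2/\sqrt k \label{G3}
\end{equation}
except with probability $2e^{-ck}$.

In Lemma~\ref{lem:fit} the answer is $Y=SASZ+N$. The noise $N$ is independent of $Z$ and has independent normal columns of covariance at most $2I$. Let $B\in\cA$ minimize $\nm{Y-SBSZ}_2$, and put $\Delta=S(A-B)S$. Comparison with $A$ gives
\[
 \nm{\Delta Z}_2^2\le-2\ip N{\Delta Z}.
\]
For a fixed $X$ of unit HS norm, $-\ip NX$ is normal with variance at most one. It exceeds $2\sqrt\mu$ with probability at most $e^{-2\mu}$. A union bound over $\cA$ thus gives $\nm{\Delta Z}_2\le4\sqrt\mu$. Apply \eqref{G1} with $u=\sqrt{2\mu}$ to every possible $\Delta$. Since $\nm\Delta\le2$,
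\[
 \sqrt k\,\nm\Delta_2\le4\sqrt\mu+2(\sqrt{2\mu}+1)\le9\sqrt\mu.
\]
The failure probabilities add up to at most $3e^{-\mu}$. \qed

\section{The proof of Lemma~\ref{lem:half}}\label{app:half}

Put
\[
 k=\lceil L^{29}\mu/n\rceil,\qquad r=L^3\mu/k\le n/L^{26},\qquad s=L^{14}r,\qquad t=L^9s.
\]
Obtain $B$ from Lemma~\ref{lem:fit}, and write $\Gamma=L\,S(A-B)S$. Then $\nm\Gamma\le2L$ and $\nm\Gamma_2^2\le r$. If $r\le1$, take $P=S$. We may thus assume $r>1$.

We construct projectors $S=P_0\ge P_1\ge\dots\ge P_\ell$ such that
\begin{equation}
 \rank(P_{j-1}-P_j)\le L^2t,\qquad\Tr(P_j\Gamma^2P_j)^{2j}\le s\qquad(1\le j\le\ell). \label{invariant}
\end{equation}
Then $P=P_\ell$ proves the lemma. Indeed, the total rank removed is at most $\ell L^{25}r\le n/2$. Also $\nm{\Gamma P_\ell}^{4\ell}\le s\le n\le2^\ell$, so $\nm{\Gamma P_\ell}\le2$.

\emph{Bounds on powers.} Consider step $j$, and write $P=P_{j-1}$ and $M=P\Gamma^2P$. We have $\Tr M\le r$ and $\nm M\le4L^2$. It follows that
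\begin{equation}
 \nm{M^a}_2^2\le17L^4s\qquad(1\le a\le j). \label{powers}
\end{equation}
For $j=1$, use $\Tr M^2\le4L^2r$. For $j\ge2$, the eigenvalues of $M$ up to one contribute at most $r$. The others contribute at most $16L^4\Tr M^{2j-2}\le16L^4s$.

\emph{The iteration.} Let $Y_0$ be a fresh Gaussian matrix with $k$ columns in the range of $P$. Given $Y_{i-1}$, make the probe $(S,B,L,Y_{i-1})$. Use its answer as the input of a second such probe. Multiply the second answer by $P$ and call the result $Y_i$. By \eqref{probe},
\[
 Y_i=MY_{i-1}+N_i+G_i,\qquad N_i=P\Gamma^2G_i'+P\Gamma(G_i''+G_i''').
\]
All the Gaussian matrices here are independent, and $G_i$ is Gaussian on the range of $P$. Hence
\[
 Y_i-G_i=M^iY_0+N_i+\sum_{a=1}^{i-1}M^a(N_{i-a}+G_{i-a}).
\]
The terms are independent and centered. Using \eqref{powers}, $\nm\Gamma\le2L$ and $\nm\Gamma_2^2\le r$, we find for $i\le j$ that
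\begin{equation}
 \Ex\nm{Y_i-G_i}_2^2\le Ck\ell L^8s\le kt. \label{signal}
\end{equation}

\emph{Location.} Let $\Pi$ be the spectral projector of $M$ for $(1,\infty)$. Its rank is at most $r$. Form the same projector with each member of $\cA$ in place of $A$, and let $\mathcal P$ contain those of rank at most $r$.

Apply Lemma~\ref{lem:locate} to $Y_j$ on the range of $P$, with $F=M^j\Pi$, $Z=\Pi Y_0$ and $G=G_j$. All other terms, including $M^j(P-\Pi)Y_0$, are independent of $Z$ and $G$ and make up $W$. The moment hypothesis is \eqref{signal}. Since $\nm{M^j(P-\Pi)}_2^2\le\Tr M\le r$, we obtain $Q\le P$ of rank at most $L^2t$ with
\[
 \nm{(P-Q)M^j}_2^2\le20L^2\sqrt{rt}+r=(20L^{13.5}+1)r\le s.
\]
Put $P_j=P-Q$. Let $v$ run over an orthonormal eigenbasis of $P_jMP_j=P_j\Gamma^2P_j$ in the range of $P_j$. Jensen's inequality gives
\[
 \Tr(P_j\Gamma^2P_j)^{2j}=\sum_v(v^\dagger Mv)^{2j}\le\sum_vv^\dagger M^{2j}v=\nm{P_jM^j}_2^2\le s.
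\]
This proves \eqref{invariant}.

\emph{Resources.} There are $1+\ell(\ell+1)\le2\ell^2$ probes. By \eqref{signal} and $t\le n$, every input has $\Ex\nm V_2^2\le13L^2nk$. The expected cost is thus at most $14L^3nk\le L^{33}(d+\mu)$. The failure probability is at most $3e^{-\mu}+2\ell/L^2\le3\ell/L^2$. \qed

\section{The proof of Lemma~\ref{lem:stage}}\label{app:stage}

Put
\[
 k=\lceil L^5\phi\rceil,\qquad r=L^2\mu/k,\qquad\beta^2=L^6r/\phi,\qquad t=4L^6r,\qquad q=L^2t.
\]
Then $L\le k\le2L^5\phi\le2L^6\sqrt\mu$ and $t\ge1$. All three probes have $k$ columns.

\emph{First probe: a refit at high gain.} Make the probe $(I,B,\beta/L^2,L^2Z)$ with $Z$ Gaussian. With $D=P(A-B)$, the answer satisfies
\[
 PY=\beta DZ+\beta L^{-2}DG'+PG.
\]
Call $A'\in\cA$ admissible if $\nm{P(A'-B)}_2^2\le\phi$. The true matrix is admissible. Let $B'$ be an admissible matrix that minimizes $\nm{PY-\beta P(B'-B)Z}_2$. Put $\Delta=P(A-B')$, so that $\nm\Delta_2^2\le4\phi$.

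Except with probability $L^{-2}$ we have $\nm{DG'}_2\le L\sqrt{k\phi}$. Compare $B'$ with $A$ as in Appendix~\ref{app:fit}. Use the Schwarz inequality for the term in $G'$ and a union bound for the term in $G$. This gives
\[
 \nm{\Delta Z}_2\le2L^{-2}\nm{DG'}_2+4\sqrt\mu/\beta\le3\sqrt{k\phi}/L.
\]
Let $\Pi$ project onto the left singular vectors of $\Delta$ whose singular values exceed $2\sqrt{\phi/r}$. Its rank is at most $r$. The matrix $(I-\Pi)\Delta$ is one of at most $e^\mu$ matrices fixed independently of $Z$. By \eqref{G1} with $u=\sqrt{2\mu}$,
\[
 \sqrt k\,\nm{(I-\Pi)\Delta}_2\le\nm{\Delta Z}_2+5\sqrt{\mu\phi/r}\le8\sqrt{k\phi}/L.
\]
In particular, $\nm{(I-\Pi)\Delta}_2^2\le\phi/4$.

\emph{Second probe: location.} The probe $(I,B',\beta,0)$ gives $PY=\beta\Delta G'+PG$. Let $\mathcal P$ contain the projector defined like $\Pi$ from $P(A'-B')$, for each admissible $A'$.

The matrices $\Pi\Delta$ and $(I-\Pi)\Delta$ have orthogonal row spaces, so their products with $G'$ are independent. Lemma~\ref{lem:locate} thus applies on the range of $P$, with $F=\beta\Pi\Delta$ and $W=\beta(I-\Pi)\Delta G'$. The moment hypothesis holds because $\beta^2\nm\Delta_2^2\le t$. We obtain $Q\le P$ of rank at most $q$ with
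\[
 \nm{(P-Q)\Delta}_2^2\le20L^2\sqrt{rt}/\beta^2+\phi/4=40\phi/L+\phi/4\le\phi/2.
\]

\emph{Third probe: a range finder.} We use the randomized method of Ref.~\cite{HMT}. Make the probe $(I,B',\gamma,0)$ with $\gamma=L^2(1+\sqrt{q/k})$. Let $\Xi$ project onto the column space of $QY=\gamma Q\Delta G'+QG$. Its rank is at most $k\le2L^5\phi$.

Write $Q\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ carries the singular values above $L^{-2}$. The rank of $\Delta_1$ is at most $4L^4\phi\le4k/L$. Let the columns of $U$ be its right singular vectors. By \eqref{G3}, the matrix $X=(U^\dagger G')^+U^\dagger$ has norm at most $2/\sqrt k$ and satisfies $\Delta_1G'X=\Delta_1$. Since $(Q-\Xi)YX=0$,
\[
 (Q-\Xi)\Delta_1=-(Q-\Xi)(\Delta_2G'+QG/\gamma)X.
\]
By \eqref{G2}, both $\nm{\Delta_2G'}$ and $\nm{QG}/\gamma$ are at most $C\sqrt k/L^2$. Together with $\nm{\Delta_2}\le L^{-2}$, this gives $\nm{(Q-\Xi)\Delta}\le C/L^2$.

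\emph{Resources.} The gains and inputs depend only on $d$, $\mu$, $\phi$ and fresh randomness, so the probes are preset. Their expected costs are at most $2L^2\beta dk$, $\beta dk$ and $\gamma dk$. Since $(\beta k)^2\le2L^{13}\mu$ and $qk=4L^{10}\mu$, each is at most $L^9d\sqrt\mu$. The failure probability is at most $3L^{-2}+3e^{-\mu}+4e^{-cL}\le4L^{-2}$. \qed

\begin{thebibliography}{99}
\bibitem{Helstrom} C. W. Helstrom, \emph{Quantum Detection and Estimation Theory} (Academic Press, 1976).
\bibitem{GLM} V. Giovannetti, S. Lloyd, and L. Maccone, Phys. Rev. Lett. \textbf{96}, 010401 (2006).
\bibitem{KU} N. Kura and M. Ueda, \emph{Finite-error metrological bounds on multiparameter Hamiltonian estimation}, Phys. Rev. A \textbf{97}, 012101 (2018).
\bibitem{Yuan} H. Yuan, Phys. Rev. Lett. \textbf{117}, 160801 (2016).
\bibitem{HKOT} J. Haah, R. Kothari, R. O'Donnell, and E. Tang, \emph{Query-optimal estimation of unitary channels in diamond distance}, arXiv:2302.14066.
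\bibitem{HLY} E. He, Z. Li, and Y. Yang, \emph{Query-optimal unitary channel tomography in diamond distance with parallel access}, arXiv:2609.38145.
\bibitem{He} E. He, Z. Li, N. Scully, S. Zhou, and Y. Yang, \emph{Optimal classical shadow estimation of unitary channels at Heisenberg limit}, arXiv:2606.13638.
\bibitem{HTFS} H.-Y. Huang, Y. Tong, D. Fang, and Y. Su, \emph{Learning many-body Hamiltonians with Heisenberg-limited scaling}, arXiv:2210.03030.
\bibitem{Hu} H.-Y. Hu et al., \emph{Ansatz-free Hamiltonian learning with Heisenberg-limited scaling}, arXiv:2502.11900.
\bibitem{Zhao} H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang, and M. C. Caro, \emph{Learning quantum states and unitaries of bounded gate complexity}, arXiv:2310.19882.
\bibitem{FGGS} E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser, Phys. Rev. A \textbf{60}, 4331 (1999).
\bibitem{FG} E. Farhi and S. Gutmann, Phys. Rev. A \textbf{57}, 2403 (1998).
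\bibitem{TW} E. Tang and J. Wright, \emph{Amplitude amplification and estimation require inverses}, arXiv:2507.23787.
\bibitem{Allen} R. R. Allen, M. C. Caro, Y. Chen, T. Gur, and A. Lowe, \emph{The power of time reversal in Hamiltonian property testing}, arXiv:2610.04996.
\bibitem{ELZ} F. Escudero Guti\'errez, J. Lee, and S. Zur, \emph{Hamiltonian locality testing and certification do not achieve the Heisenberg limit}, arXiv:2610.03205.
\bibitem{Yu} B. Yu, \emph{Assouad, Fano, and Le Cam}, in \emph{Festschrift for Lucien Le Cam} (Springer, 1997).
\bibitem{Jordan} S. P. Jordan, Phys. Rev. Lett. \textbf{95}, 050501 (2005).
\bibitem{Stein} C. M. Stein, Ann. Statist. \textbf{9}, 1135 (1981).
\bibitem{MW} M. Meyer and M. Woodroofe, Ann. Statist. \textbf{28}, 1083 (2000).
\bibitem{HP} M. Hardt and E. Price, \emph{The noisy power method: A meta algorithm with applications}, Advances in Neural Information Processing Systems \textbf{27} (2014).
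\bibitem{Amsel} N. Amsel et al., \emph{Query efficient structured matrix learning}, arXiv:2507.19290.
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp, SIAM Rev. \textbf{53}, 217 (2011).
\end{thebibliography}
\end{document}
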